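\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\m}{\boldsymbol{\mu}}
\newcommand{\hm}{\widehat{\boldsymbol{\mu}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Robust Clustering Without a Trimming Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Trimmed K means needs a trimming constant that lies above the fraction of outliers and below the weight of the smallest cluster. Neither number is known in practice. \citet{GYZ} proposed to obtain an adaptive procedure by minimizing a tau scale of the distances to the centers. We show that no scale adapts to these two numbers. Every monotone criterion of the distances has a hidden trimming constant: it can miss a cluster of almost any weight below the fraction of outliers that it resists, however large the separation. In dimension $p$ it also needs a separation of order $p^{1/4}$. We then introduce K-Moat Centers, which needs only the data and $K$ and runs in nearly quadratic time. Up to sampling error and the mass in the cluster tails, it recovers separated log-concave or symmetric unimodal clusters whenever the outliers weigh less than the smallest cluster. This threshold is the best possible. An affine equivariant version needs a separation that does not depend on $p$, and is fully efficient at normal mixtures.
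\end{abstract}

\section{Introduction}

Many clustering procedures describe a sample $\x_1,\dots,\x_n$ in $\R^p$ by a set $\A$ of $K\ge2$ centers, and send each observation to the nearest one. Put
\[
D(\x,\A)=\min_{\mathbf a\in\A}\|\x-\mathbf a\|.
\]
K means minimizes the sum of the $D^2(\x_i,\A)$, and one remote observation is enough to capture a center. We describe data with outliers by the model
\begin{equation}\label{model}
P=\sum_{k=1}^K w_kF_k+\eps Q,\qquad \sum_{k=1}^Kw_k+\eps=1,\qquad w_*=\min_k w_k>0,
\end{equation}
where the cluster $F_k$ has center $\m_k$ and $Q$ is arbitrary. If $\eps\ge w_*$, the outliers can form a remote copy of the lightest cluster, and no procedure can tell which of the two is genuine. The most one can ask is therefore success whenever $\eps<w_*$.

Trimmed K means \citep{CGM} discards a fraction $\alpha$ of the observations. For well separated clusters it succeeds when $\eps<\alpha<w_*$, so the user must place $\alpha$ between two unknown numbers. To avoid choosing $\alpha$, \citet{GYZ} noted that K means minimizes a scale of the distances $D(\x_i,\A)$, and replaced that scale by the tau scale of \citet{YZ88}. They proved that the resulting K-Tau centers converge to their population values, and studied robustness by simulation. This leaves two questions. Is there a scale that adapts to $\eps$ and $w_*$? If not, is there any procedure that does so and is also efficient? We show that the answers are no and yes.

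Data-driven ways of choosing how much to discard were proposed by \citet{CH}, \citet{DFGM} and \citet{CFR}. That the breakdown point of trimmed K means depends on the configuration of the data was observed by \citet{GG}. The closest recovery guarantees that we know all take a substitute for $\alpha$ as an input. \citet{JFK} need a lower bound on $w_*$, and treat bounded $K$ and $p$. \citet{DKLP} need such a bound too, and tolerate a fraction of outliers that is a small multiple of it. \citet{Dmi} also need it; they allow more outliers and return more than $K$ centers. \citet{JZ} allow nearly as many outliers as there are points in the smallest cluster, but need their number. Our procedure reaches the threshold $\eps<w_*$ with none of these inputs. In exchange we assume that $K$ is known and that each cluster has a single peak. Some assumption on shape is needed, since a cluster made of two distant pieces can be read in more than one way \citep{DKLP}.

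Section 2 gives the limits of scale minimization. Section 3 defines K-Moat, its algorithm and its affine equivariant version. Section 4 states their robustness and efficiency. Section 5 applies these results to log-concave mixtures in high dimension and to normal mixtures. Appendix I proves the results of Section 2, and Appendix II proves the others.

\section{The limits of scale minimization}

We work at the population level, so the failures described in this section do not come from sampling error.

\subsection{Distance criteria}

Let $H_\A(t)=P(D(\x,\A)\le t)$. A \emph{criterion} is a map $J$ from distribution functions on $[0,\infty)$ to $[0,\infty]$ with two properties:

\medskip
C1. If $H_1(t)\ge H_2(t)$ for all $t$, then $J(H_1)\le J(H_2)$.

C2. $J(H)=\sup_MJ(H^M)$, where $H^M$ is the law of $\min(D,M)$ for $D\sim H$.
\medskip

\noindent C1 says that smaller distances are never worse. C2 only excludes functionals that depend on the behavior of $H$ at infinity. Scale equivariance is not required. The following are criteria:

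\medskip
1) $E\rho(D)$ for nondecreasing $\rho\ge0$, as in K means and K medians.

2) Quantiles, and the trimmed K means criterion $J_\alpha(H)=\int_0^{1-\alpha}H^{-1}(u)^2du$.

3) M scales and tau scales whose $\rho$ functions are eventually constant. For tau scales we assume the usual condition $2\rho_2(u)\ge u\rho_2'(u)$.

4) Penalized choices of the trimming constant, $\inf_{\alpha\ge\alpha_0}\{J_\alpha(H)+f(\alpha)\}$, with $\alpha_0>0$ and $f\ge0$.
\medskip

Let $d$ be the smallest distance between two of the $\m_k$. A set $\A$ of $K$ centers is \emph{correct} if $D(\m_k,\A)<d/2$ for every $k$. We say that $J$ \emph{recovers} the model (\ref{model}) if some correct $\A$ satisfies $J(H_\A)<J(H_\B)$ for every incorrect $\B$. This holds whenever minimizers exist and are all correct.

\subsection{The hidden trimming constant}

Consider two requirements, both for normal clusters on the line.

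\medskip\noindent\textbf{Resistance:} $J$ \emph{resists} $\eps\in(0,1)$ if, for some $\Delta>0$, it recovers
\[
\frac{1-\eps}{K}\sum_{k=1}^KN(x_0+k\Delta s,\,s^2)+\eps Q
\]
for all $x_0$, all $s>0$ and all $Q$.

\medskip\noindent\textbf{Resolution:} $J$ \emph{resolves} $w\in(0,1/K]$ if, for some $\Delta>0$, it recovers every uncontaminated mixture
\[
\frac{1-w}{K-1}\sum_{k=1}^{K-1}N(\mu_k,s_k^2)+wN(\mu_K,s_K^2)\quad\text{with}\quad d\ge\Delta\max_ks_k .
\]

In both cases $\Delta$ may be as large as we please, and may depend on $J$, $\eps$ and $w$. Let $\alpha(J)$ be the supremum of the values that $J$ resists, or zero if there are none.

\begin{theorem}\label{hidden}
Let $J$ be any criterion. Then $\alpha(J)\le1/(K+1)$, and the weights $w<\alpha(J)$ that $J$ resolves form a set of Lebesgue measure zero. Trimmed K means with the fixed constant $\alpha=\alpha(J)$ resists every $\eps<\alpha(J)$ and resolves every $w>\alpha(J)$.
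\end{theorem}

Thus, apart from a null set of values, one fixed trimming constant resists and resolves everything that $J$ does. In this sense K-Tau is no more adaptive than trimmed K means, and no other scale is. The proof uses clusters with very different variances. Once outliers are present, equal variances do not restore adaptivity.

\begin{theorem}\label{equal}
Let $\alpha(J)>0$ and $0<\lambda<1$. There are weights $w_1,\dots,w_K$ and $\eps\le\lambda w_*$ such that, for every $\Delta$, $J$ fails to recover some model $\sum_kw_kN(\mu_k,s^2)+\eps Q$ with $d\ge\Delta s$.
\end{theorem}

\subsection{The effect of the dimension}

A second limitation remains even if $J$ is chosen with full knowledge of the weights, the variances and $\eps$.

\begin{theorem}\label{dim}
Let $F_k=N(\m_k,I_p)$ and $w_k=(1-\eps)/K$.

(i) If $p\ge2K+2$ and $\eps\ge(K+d^2/K)/\sqrt p$, there is a $Q$ for which no criterion recovers (\ref{model}).

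(ii) There are constants $c_K,C_K>0$ such that, if $p,d\ge C_K$ and $\eps\le c_K\min(1,d^2/\sqrt p)$, the median criterion recovers (\ref{model}) for every $Q$.
\end{theorem}

For a small fixed $\eps$, the best criterion therefore needs a separation of exact order $p^{1/4}$. The same order appears in the analysis of particular algorithms \citep{DS,AK}. The method of bounding a whole class of estimators through the stochastic order of their residuals is that of \citet{YZ93}.

These three theorems concern functions of the pooled distances. They do not cover criteria that fit a separate weight and scatter matrix to each cluster, such as that of \citet{GGMM}.

\section{K-Moat-Centers}

Our procedure compares the number of observations in a region with the number around it. We first describe the clusters for which this is informative. We write $P_n$ for the empirical distribution and $Pg$ for $\int g\,dP$.

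\subsection{Single-peaked clusters}

A distribution $F$ with a density is \emph{single-peaked} about $\m$ if, for every closed convex set $E=-E$, every $\bc$ and every integer $m\ge1$,
\begin{equation}\label{peak}
\m\notin\bc+(4m+2)E\quad\Longrightarrow\quad F(\bc+(4m+2)E)\ge(m+1)F(\bc+E).
\end{equation}
By Lemma \ref{examples}, this holds for:

\medskip
1) Densities that are symmetric about $\m$ and have convex upper level sets. These include all unimodal elliptical densities, with no moment condition.

2) Log-concave densities with mean $\m$, symmetric or not.

\subsection{K-Moat clustering}

Let $B(\bc,r)$ be the closed ball of radius $r$ about $\bc$. The default norm is Euclidean, but any seminorm may be used. We call $B(\bc,r)$ the \emph{window} of the pair $(\bc,r)$, $B(\bc,6r)$ its \emph{territory}, and the difference of these two sets its \emph{moat}. Let $g_{\bc,r}$ be $1$ on the window, $-1$ on the moat and $0$ elsewhere. The \emph{score} of the pair is $P_ng_{\bc,r}$.

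Suppose that the clusters are single-peaked. If the territory contains no $\m_k$, then (\ref{peak}) with $m=1$ gives
\begin{equation}\label{spurious}
Pg_{\bc,r}\le\eps Q(B(\bc,r)).
\end{equation}
So only outliers can make such a pair score well. A window that contains cluster $k$ and has an empty moat scores at least about $w_k$. We keep the pairs whose score exceeds a level, and let $K$ determine that level.

Comparisons of neighboring masses are familiar in mode hunting \citep{MS,BP}, and \citet{Stu} ranks the splits of a cluster tree by their size. The absence of gaps inside a log-concave cluster was exploited by \citet{AK}. The greedy selection below follows \citet{Ple}.

\subsection{Computing algorithm}

\noindent\textbf{Initialization Step:} The \emph{candidates} are the $n^2$ pairs $(\x_i,\|\x_i-\x_l\|)$. Compute their scores and sort them by increasing radius.

\medskip\noindent\textbf{Selection Step:} Given a level $t\in\{0,1/n,\dots,1\}$, go through the candidates with score greater than $t$ in that order. Keep a candidate if its territory is disjoint from those already kept. The level \emph{passes} if at most $K$ candidates are kept.

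\medskip\noindent\textbf{Stopping Rule:} Level $1$ always passes. If level $0$ passes, put $\hat t=0$. Otherwise find by bisection a level $\hat t$ that passes while $\hat t-1/n$ does not. The K-Moat centers are the centers of the candidates kept at level $\hat t$.
\medskip

A selection step can stop as soon as $K+1$ candidates are kept. The total cost is therefore $O(n^2(p+K\log n))$ operations in the Euclidean case.

\subsection{Improved K-Moat}

To handle clusters of different shapes and to locate their centers precisely, we let the windows be polyhedra. Given vectors $\bc,\bu_1,\dots,\bu_K$ and an integer $m\ge1$, put
\[
W=\{\x:\max_i|\bu_i'(\x-\bc)|\le1\},\qquad T=\{\x:\max_i|\bu_i'(\x-\bc)|\le4m+2\}.
\]
The \emph{tests} for a set $\A$ of $K$ centers are all the functions
\begin{align*}
g&=I_W-\tfrac1mI_{T\setminus W}&&\text{with }\A\cap T=\emptyset,\\
g&=\mathrm{sign}(\bv'(\x-\bc))\,I_W-\tfrac1mI_{T\setminus W}&&\text{with }\A\cap T=\{\bc\},\ \bv\ne\mathbf 0.
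\end{align*}
A test of the first kind looks for a cluster that $\A$ has missed. A test of the second kind looks for a badly placed center. Let $U(\A)$ be the largest value of $P_ng$ over the tests for $\A$. Remote windows show that $U\ge0$. Given $\eta\ge0$, a set of \emph{improved K-Moat centers} is any $\widehat\A$ with
\begin{equation}\label{improved}
U(\widehat\A)\le\inf_\A U(\A)+\eta .
\end{equation}
Solutions exist for every $\eta>0$, and the set of solutions is affine equivariant. The construction is a minimum distance method in the sense of \citet{DL}, and the sign tests are local versions of the halfspace depth of \citet{Tuk}.

The tolerance $\eta$ is used to gain efficiency. Take a pilot estimator $\widetilde\A$, which need not be robust, and a sequence $\eta_n\to0$ with $\sqrt n\,\eta_n\to\infty$. Return $\widetilde\A$ if it satisfies (\ref{improved}) with $\eta=\eta_n$, and any solution of (\ref{improved}) otherwise. This is the cross-checking device of \citet{HW}.

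\section{Robustness and efficiency of K-Moat Centers}

The first two theorems are deterministic. They hold for any points $\x_1,\dots,\x_n$ and any model (\ref{model}) that approximates them.

\begin{theorem}\label{main}
Let $\xi=\sup_{i,\,r\ge0}|(P_n-P)g_{\x_i,r}|$. Suppose that

A1. Each $F_k$ is single-peaked about $\m_k$.

A2. There are radii $r_k>0$ with $\|\m_j-\m_k\|\ge250(r_j+r_k)$ for $j\ne k$, and each \emph{core} $C_k=B(\m_k,r_k)$ contains an observation.

A3. $\eps+2\theta+2\xi<w_*$, where $\theta=\sum_kw_kF_k(C_k^c)$.

\noindent Then K-Moat returns exactly $K$ centers. They can be labeled so that $\|\hm_k-\m_k\|\le241r_k$, and every point of $C_k$ is strictly closer to $\hm_k$ than to any other $\hm_j$.
\end{theorem}

For a random sample from $P$ we have $\xi=O(\sqrt{\log n/n})$ in any dimension. If the outliers are chosen after seeing the clean data and the norm is Euclidean, $\xi=O(\sqrt{(p+\log n)/n})$. Both bounds hold with probability at least $1-2/n$ (Lemma \ref{sampling}). When the clusters lie inside their cores, A3 thus reduces in large samples to the necessary condition $\eps<w_*$. The separation in A2 does not depend on the weights or on how close $\eps$ is to $w_*$.

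For the normal models of Section 2.2, take $r_k=s_k\sqrt{2\log(4/(w_*-\eps))}$, so that $\theta\le(w_*-\eps)/4$. If $\Delta$ is large, the centers are correct with probability tending to one. In this sense K-Moat resists every $\eps<1/(K+1)$ and resolves every $w$, which no criterion can do.

The next theorem only asks that each pair of clusters be separated in some direction.

\begin{theorem}\label{affine}
Let $\xi^*$ be the supremum of $|(P_n-P)g|$ over all tests for all sets of centers. Suppose that

B1. Each $F_k$ is symmetric and single-peaked about $\m_k$.

B2. There are an integer $m\ge1$ and vectors $\bu_{jk}=-\bu_{kj}$ such that $\bu_{jk}'(\m_j-\m_k)\ge55m$ for $j\neq k$.

B3. $(1+1/m)\eps+\zeta<w_*$, where $\zeta=2\theta+2\xi^*+\eta$, $\theta=\sum_kw_kF_k(C_k^c)$, and the cores are now $C_k=\{\x:\max_{j\ne k}|\bu_{jk}'(\x-\m_k)|\le1\}$.

\noindent Then every solution of (\ref{improved}) can be labeled so that, for all $k$ and $\bv\neq\mathbf 0$, the error $b=|\bv'(\hm_k-\m_k)|$ satisfies
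\begin{equation}\label{bias}
F_k\big(|\bv'(\x-\m_k)|<b\big)\le(2\eps+\zeta)/w_k .
\end{equation}
Moreover, $b\le(4m+2)q$ for every $q>0$ such that
\begin{equation}\label{quant}
(1+1/m)\big\{\eps+w_kF_k(|\bv'(\x-\m_k)|>q)\big\}+\zeta<w_k .
\end{equation}
\end{theorem}

The procedure does not know $m$ or the $\bu_{jk}$. Inequality (\ref{bias}) controls the error under light contamination, and (\ref{quant}) keeps it bounded over the whole range B3. In both, the error is measured by the spread of cluster $k$ itself in the direction $\bv$.

\begin{theorem}\label{efficient}
Let the data be a random sample from a mixture of $K$ nondegenerate normal distributions, separated or not. Suppose that the pilot $\widetilde\A$ estimates their means with error $O_P(n^{-1/2})$. Then improved K-Moat returns $\widetilde\A$ with probability tending to one.
\end{theorem}

A consistent root of the likelihood equations is asymptotically efficient \citep{RW}. With this pilot, improved K-Moat is fully efficient and still satisfies Theorem \ref{affine}.

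We have not tried to optimize the constants $250$ and $55$. We do not know a polynomial time algorithm for improved K-Moat.

\section{Applications}

Below, $c$ and $C$ denote positive absolute constants.

\subsection*{Application 1: Log-concave mixtures in high dimension}

The Euclidean radius of a cluster is typically $\sqrt p$ times its largest standard deviation. This factor disappears if K-Moat is run in a seminorm learned from half of the data.

\begin{corollary}\label{highdim}
Let $2n$ independent observations be drawn from (\ref{model}), where $F_k$ has a log-concave density with mean $\m_k$ and largest covariance eigenvalue $\sigma_k^2$. Suppose that $n\ge Cp/w_*$ and that, for $j\ne k$,
\[
\eps\le w_*-C\sqrt{\frac{\log n}{n}},\qquad \|\m_j-\m_k\|\ge C(\sigma_j+\sigma_k)\big(w_*^{-1/2}+\log n\big).
\]
There is a randomized algorithm that uses only the data and $K$, runs in time polynomial in $n$, $p$ and $K$, and has the following property. With probability at least $1-CK/n$, it returns a partition of $\R^p$ into $K$ cells such that each $F_k$ gives probability at least $1-n^{-2}$ to a cell of its own.
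\end{corollary}

So both limitations of Section 2 can be overcome in polynomial time. Compared with the log-concave result of \citet{DKLP}, no bound on the weights is given, the covariance matrices may be ill conditioned, and the fraction of outliers is optimal. Their result does not need $K$, allows adversarial outliers and has no $\log n$ term, but misclassifies a constant fraction of the points.

\subsection*{Application 2: Normal mixtures with arbitrary shapes}

\begin{corollary}\label{normal}
Let $F_k=N(\m_k,\Sigma_k)$ with $\Sigma_k$ nonsingular. Suppose that for each $j\neq k$ some $\bu\ne\mathbf 0$ satisfies $|\bu'(\m_j-\m_k)|^2\ge\Delta^2\max(\bu'\Sigma_j\bu,\bu'\Sigma_k\bu)$. Draw $(1-\eps)n$ points independently from $\sum_kw_kF_k/(1-\eps)$ and add $\eps n$ arbitrary points, where $\eps\le(1-\delta)w_*$ and $0<\delta<1$. For $t>0$ put
\[
R=\sqrt{(Kp\log K+t)/n}+Ke^{-c\delta^2\Delta^2}+\eta .
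\]
If $R\le c\delta w_*$, then with probability at least $1-e^{-t}$ the improved K-Moat centers satisfy
\[
\|\Sigma_k^{-1/2}(\hm_k-\m_k)\|\le C_\delta(\eps+R)/w_k,\qquad1\le k\le K,
\]
where $C_\delta$ depends only on $\delta$.
\end{corollary}

The required separation is of order $\delta^{-1}\sqrt{\log(K/(\delta w_*))}$, whatever the dimension. For fixed $K$, weights and $\delta$, the error is of order $\sqrt{p/n}+\eps$, plus the overlap term and $\eta$. The rate $\sqrt{p/n}+\eps$ is minimax even for a single normal mean \citep{CGR}. In the efficient version, $\eta_n$ may exceed $n^{-1/2}$ by a factor that grows arbitrarily slowly.

\section*{Appendix I: Limits of scale minimization}

\subsection*{Notation}

Let $Z$ be standard normal with density $\varphi$, and put
\[
G(t)=\mathbb P(|Z|\le t),\qquad G_1(t)=\mathbb P\big(\big||Z|-1\big|\le t\big).
\]
These are the laws of the distance to one center at $0$ and to two centers at $\pm1$. The function $G$ is concave on $[0,\infty)$, so $G(\gamma t)\le\gamma G(t)$ for $\gamma\ge1$. Also $G(t)\le t$ and $1-G(t)\le e^{-t^2/2}$. A set of length $2t$ has probability at most $G(t/s)$ under $N(\mu,s^2)$.

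For $s,M>0$ and $0<q\le1$, let $L_{s,q,M}(t)$ equal $qG(t/s)$ for $t<M$ and $1$ for $t\ge M$. Define
\[
\Psi(s,q)=\sup_MJ(L_{s,q,M}).
\]
This is the cost of having mass $q$ at scale $s$ and the rest arbitrarily far away. It is nondecreasing in $s$ and nonincreasing in $q$. By C1 and C2,
\begin{align}
H(t)\ge qG(t/s)\text{ for all }t\quad&\Longrightarrow\quad J(H)\le\Psi(s,q),\label{up}\\
H(t)\le qG(t/s)\text{ for }t<M\quad&\Longrightarrow\quad J(H)\ge J(L_{s,q,M}).\label{low}
\end{align}
Note that a correct set has exactly one point at distance less than $d/2$ from each $\m_k$, and no other points.

\subsection*{Lemmas}

Resistance says that remote mass costs no more than a bounded change of scale.

\begin{lemma}\label{resist}
If $J$ resists $\eps$, there is $C_1>1$ such that $\Psi(s,1-\eps)<\Psi(C_1s,1)$ for all $s$.
\end{lemma}

\begin{proof}
Take $\mu_k=k\Delta s$, any $M>0$, and $y=\mu_K+\Delta s+M$. The set $\B=\{\mu_1,\dots,\mu_{K-1},y\}$ is incorrect. Let $Q$ be either the point mass at $y$ or the clean mixture itself. In both cases the component $N(\mu_K,s^2)$ has total weight at most $1/2$, so
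\[
H_\B(su)\ge\tfrac12G(u)+\tfrac12G((u-\Delta)_+).
\]
For $u\ge2\Delta$ this is at least $G(u/2)$. For $u\le2\Delta$ it is at least $uG(2\Delta)/(4\Delta)$, by concavity. Hence $H_\B(su)\ge G(u/C_0)$ with $C_0=\max\{2,4\Delta/G(2\Delta)\}$, and $J(H_\B)\le\Psi(C_0s,1)$ by (\ref{up}).

The set $\{x:D(x,\A)\le t\}$ has length at most $2Kt$. With the point mass, every correct $\A$ thus has $H_\A(t)\le(1-\eps)G(Kt/s)$ for $t<M$. Since $M$ is arbitrary, recovery and (\ref{low}) give $\Psi(s/K,1-\eps)\le\Psi(C_0s,1)$. With the clean mixture, $H_\A(t)\le G(Kt/s)$ for all $t$, so $J(H_\A)\ge\Psi(s/K,1)$. Recovery then gives the strict inequality $\Psi(s/K,1)<\Psi(C_0s,1)$. Both hold for all $s$, and so
\[
\Psi(s,1-\eps)\le\Psi(KC_0s,1)<\Psi(K^2C_0^2s,1).
\]
\end{proof}

Spending a second center on a normal cluster reduces its scale, at the price of a much smaller loss of mass.

\begin{lemma}\label{split}
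(i) If $T\ge5$ and $\gamma=1+1/T$, then $G_1(t)\ge G(T)G(\gamma t)$ for all $t$.

(ii) For all $\beta\in(0,1]$ and $h>0$ there is $\gamma\in(1,2]$ such that $\beta G_1(t)+(1-\beta)G(t)\ge\gamma^{-h}G(\gamma t)$ for all $t$.
\end{lemma}

\begin{proof}
For $t\ge1$ we have $G_1(t)=G(1+t)$. For $t\le1$,
\[
G_1(t)=2e^{-1/2}\int_{-t}^t\varphi(x)\cosh x\,dx\ge1.2\,G(t).
\]
In (i), these formulas give $G_1(t)\ge G(\gamma t)$ for $t\le T$, and $G_1(t)\ge G(T)$ for $t\ge T$.

For (ii), choose $T$ such that $uG'(u)/G(u)\le h$ for $u\ge T$. For $t\ge T$ and any $\gamma\ge1$ we then have $\gamma^{-h}G(\gamma t)\le G(t)\le G_1(t)$. On $(0,T]$ the formulas above give $G_1\ge(1+\kappa)G$ for some $\kappa\in(0,1]$. With $\gamma=1+\beta\kappa$, the left side in (ii) is there at least $\gamma G(t)\ge G(\gamma t)$.
\end{proof}

\begin{lemma}\label{remote}
Fix $s,M,\delta>0$. For all large $S$ and $L$, every set $\A$ of $K$ centers and every $t<M$, the probability of $\{D(x,\A)\le t\}$ is

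(i) at most $\delta G(t/s)$ under $N(\mu,S^2)$;

(ii) at most $(j+\delta)G(t/s)$ under $N(\mu,s^2)$, where $j$ is the number of centers at distance less than $L/2$ from $\mu$.
\end{lemma}

\begin{proof}
For $t<M$, concavity gives $G(t/s)\ge tG(M/s)/M$. The probability in (i) is at most $Kt/S$. If $L>2M$, the one in (ii) is at most $jG(t/s)+2Kt\,\varphi((L/2-M)/s)/s$.
\end{proof}

Resolution says that a little more remote mass costs as much as a change of scale by $\gamma$.

\begin{lemma}\label{step}
Suppose that $J$ resolves $w$, and put $q=1-w$. Let $h$ and $\gamma$ be as in Lemma \ref{split}(ii) with $\beta=1/(K-1)$. Then $\Psi(s,q')\le\Psi(s/\gamma,q\gamma^{-h})$ for all $s$ and all $q'\in(q,1]$.
\end{lemma}

\begin{proof}
Fix $M$ and let $\delta=q'-q$. Use the clusters $N(kL,s^2)$ for $k<K$, and give weight $w$ to $N(KL,S^2)$. Choose first $S$ and then $L$ so large that Lemma \ref{remote} applies and $J$ recovers the mixture. Every correct $\A$ has $H_\A(t)\le q'G(t/s)$ for $t<M$. The set
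\begin{equation}\label{B}
\B=\{L-s,\ L+s\}\cup\{kL:2\le k\le K-1\}
\end{equation}
is incorrect for $L\ge2s$, and Lemma \ref{split}(ii) gives $H_\B(t)\ge q\gamma^{-h}G(\gamma t/s)$. By (\ref{low}), recovery and (\ref{up}), $J(L_{s,q',M})\le\Psi(s/\gamma,q\gamma^{-h})$. Now take the supremum over $M$.
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{hidden}]
Let $\eps\ge1/(K+1)$. A mixture of $K+1$ equally spaced and equally weighted normals is an $\eps$-contamination of its first $K$ components, and also of its last $K$. No set of $K$ centers is correct for both descriptions. Recovery of both would give two sets, each strictly better than the other. Hence $\alpha(J)\le1/(K+1)$.

Now let $J$ resist $\eps$, and put
\[
Y=\{-\log(1-w):\ w<\eps,\ J\text{ resolves }w\}.
\]
It is enough to show that $Y$ is a null set. Suppose that it has outer measure $\ell>0$. Take $C_1$ from Lemma \ref{resist}, choose $h$ with $e^{\ell/(2h)}\ge2C_1$, and take $\gamma$ as in Lemma \ref{step}. Let $y_1<\dots<y_N$ be a maximal subset of the bounded set $Y$ with all gaps greater than $h\log\gamma$. The closed intervals of radius $h\log\gamma$ about the $y_i$ cover $Y$. Therefore $2Nh\log\gamma\ge\ell$, and $\gamma^{N-1}\ge C_1$.

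Put $q_i=e^{-y_i}$, so that $q_i\gamma^{-h}>q_{i+1}>1-\eps$. Applying Lemma \ref{step} $N-1$ times,
\begin{align*}
\Psi(s,1)&\le\Psi(s/\gamma,q_1\gamma^{-h})\le\dots\le\Psi(s/\gamma^{N-1},q_{N-1}\gamma^{-h})\\
&\le\Psi(s/C_1,1-\eps).
\end{align*}
This contradicts Lemma \ref{resist}.

Finally, take $\alpha=\alpha(J)$. In the models for resistance to $\eps<\alpha$ and for resolution of $w>\alpha$, we have $\eps\le\alpha<w_*$. Let $s$ be the largest standard deviation. The true centers give $J_\alpha\le s^2$. An incorrect set leaves mass at least $w_*G(\Delta/4)$ at distance at least $\Delta s/4$. For large $\Delta$ it therefore gives $J_\alpha\ge(w_*G(\Delta/4)-\alpha)\Delta^2s^2/16>s^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equal}]
Suppose that the statement is false. For small $a>0$, take outlier mass $a$ and weights $w_2=\dots=w_K=a/\lambda$ and $w_1=1-a-(K-1)a/\lambda$. Take $F_k=N(kL,s^2)$ and $Q=N((K+1)L,s^2)$. By assumption, $J$ recovers this model for all large $L$.

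Fix $M$. For large $L$, Lemma \ref{remote}(ii) gives $H_\A(t)\le(1-a/2)G(t/s)$ for all correct $\A$ and $t<M$. Put $T=\sqrt{2\log(1/a)}$, $\gamma(a)=1+1/T$ and $b=4+2(K-1)/\lambda$. By Lemma \ref{split}(i), the incorrect set (\ref{B}) satisfies
\[
H_\B(t)\ge w_1(1-a)G(\gamma(a)t/s)\ge(1-ba/2)G(\gamma(a)t/s).
\]
As in Lemma \ref{step}, for all $s$ and all small $a$ we obtain
\[
\Psi(s,1-a/2)\le\Psi(s/\gamma(a),1-ba/2).
\]
Let $J$ resist $\eps_0$. Fix $i_0$ so large that this inequality applies for $a\le b^{-i_0}$ and $b^{1-i_0}/2\le\eps_0$. Using it for $a=b^{-N},b^{-N+1},\dots,b^{-i_0}$ in turn gives
\[
\Psi(s,1)\le\Psi(s/\Gamma_N,1-\eps_0),\qquad\Gamma_N=\prod_{i=i_0}^N\Big(1+\frac1{\sqrt{2i\log b}}\Big).
\]
Since $\Gamma_N\to\infty$, this contradicts Lemma \ref{resist}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dim}]
By Stirling's formula, the $\chi^2_\nu$ density is at most $(4\pi(\nu-2))^{-1/2}$ for $\nu>2$. Write $F=K^{-1}\sum_kF_k$.

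(i) Put $\nu=p-K+1$, so that this density is at most $1/(2\sqrt p)$. Any $\A$ lies in an affine subspace of dimension $K-1$. Under each $F_k$ the squared distance to that subspace is a noncentral $\chi^2_\nu$ variable. Hence $F(D(\x,\A)\le t)\le\mathbb P(\chi^2_\nu\le t^2)$.

Label the centers so that $\|\m_1-\m_2\|=d$, and let $\mathbf e$ be a unit vector. The set $\B=\{L\mathbf e,\m_2,\dots,\m_K\}$ is incorrect for large $L$. Measure the first cluster from $\m_2$ and each other cluster from its own center. This gives $F(D(\x,\B)\le t)\ge\mathbb P(\chi^2_\nu+V\le t^2)$, where $V\ge0$ is independent of $\chi^2_\nu$, has exponential tails, and has mean $K-1+d^2/K$. Put
\[
f(t)=\mathbb P(\chi^2_\nu\le t^2<\chi^2_\nu+V)\le\frac{EV}{2\sqrt p}\le\frac\eps2 .
\]
Choose $M\ge1$ so that $f(t)\le\eps e^{-t}/2$ for $t\ge M$.

Let $X$ be $0$ or a standard exponential variable, each with probability $1/2$, and let $Q$ be the law of $(L+X)\mathbf e$. An outlier is within $X$ of $\B$. For large $L$ it is at distance at least $M+X$ from every correct $\A$. Thus, for all $t\ge0$,
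\[
H_\B(t)-H_\A(t)\ge\eps\,\mathbb P(t-M<X\le t)-f(t).
\]
The probability on the right is at least $1/2$ for $t<M$, and at least $e^{-t}/2$ for $t\ge M$. So $H_\B\ge H_\A$, and C1 gives $J(H_\B)\le J(H_\A)$ for every correct $\A$ and every $J$.

(ii) We may assume $\eps\le1/4$. Let $t_0$ solve $(1-\eps)\mathbb P(\chi^2_p\le t_0^2)=1/2$. Then $t_0^2=p+O(\sqrt p)$, and the true centers have median distance at most $t_0$. It is enough to show that $H_\B(t_0)<1/2$ for every incorrect $\B$.

For each $k$, take a subspace of dimension $K$ that contains $\B-\m_k$, and let $\mathbf z$ be the projection of $\x-\m_k$ on it. Under $F_k$ we have $D^2(\x,\B)=\chi^2_{p-K}+V_k$, where $V_k=D^2(\mathbf z,\B-\m_k)$ is independent of the first term. For some $k$, $D(\m_k,\B)\ge d/2$. For that $k$, $V_k\ge d^2/16$ whenever $\|\mathbf z\|\le d/4$, which has probability at least $1/2$ if $d^2\ge32K$. Therefore
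\[
H_\B(t_0)\le\eps+(1-\eps)\mathbb P(\chi^2_{p-K}\le t_0^2)-\frac{3}{8K}\,\mathbb P\Big(t_0^2-\frac{d^2}{16}<\chi^2_{p-K}\le t_0^2\Big).
\]
Let $p$ be large. The density bound shows that the second term is at most $1/2+K/\sqrt p$. By the local limit theorem, the $\chi^2_{p-K}$ density is at least $c/\sqrt p$ on $[t_0^2-\sqrt p,t_0^2]$. Hence
\[
H_\B(t_0)\le\frac12+\eps+\frac K{\sqrt p}-\frac{c'}{K}\min\Big(1,\frac{d^2}{\sqrt p}\Big)
\]
for an absolute $c'>0$. This is less than $1/2$ if $c_K$ is small and $C_K$ is large.
\end{proof}

\section*{Appendix II: Robustness and efficiency}

\subsection*{Lemmas}

We use the following published facts. In the first two, $E=-E$ is closed and convex.

\medskip
(a) If $F$ has a density symmetric about $\m$ with convex upper level sets, then $F(\bc+E)$ does not decrease as $\bc$ moves along a segment toward $\m$ \citep{And}.

(b) If $F$ is log-concave and $t\ge1$, then $1-F(\bc+tE)\le(1-F(\bc+E))^{(t+1)/2}$ \citep{LS,Gue}.

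(c) A log-concave law gives probability at least $1/e$ to every closed halfspace that contains its mean. A log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$, and $\mathbb P(|X|>t)\le e^{1-t}$ \citep[Section 5]{LV}.

\begin{lemma}\label{examples}
Both families listed in Section 3.1 are single-peaked.
\end{lemma}

\begin{proof}
If $E$ has empty interior, then $F(\bc+E)=0$. Otherwise $E$ is the unit ball of a seminorm. Let $T=\bc+(4m+2)E$ and $\m\notin T$.

In the symmetric case, take the points $\bc_0,\dots,\bc_m$ of the segment from $\bc$ to $\m$ that lie at seminorm distances $0,3,\dots,3m$ from $\bc$. The sets $\bc_i+E$ are disjoint and contained in $T$. By (a), each has probability at least $F(\bc+E)$.

In the log-concave case, some closed halfspace contains $\m$ and misses $T$, so $F(T)\le1-1/e$ by (c). By (b) and the convexity of $-\log(1-y)$ on $[0,1-1/e]$,
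\[
\frac{4m+3}{2}F(\bc+E)\le-\log(1-F(T))\le\frac{F(T)}{1-1/e}.
\]
Finally, $(1-1/e)(4m+3)/2\ge m+1$ for $m\ge1$.
\end{proof}

\begin{lemma}\label{valid}
If $F$ is symmetric and single-peaked about a point of $\A$, then $Fg\le0$ for every test $g$ for $\A$.
\end{lemma}

\begin{proof}
If the center of $F$ is outside $T$, then $F(T\setminus W)\ge mF(W)$ by (\ref{peak}). Otherwise the test is of the second kind and the center is $\bc$. The sign term then has integral zero by symmetry.
\end{proof}

\begin{lemma}\label{sampling}
(i) For a random sample from $P$ and a fixed seminorm, $\xi\le C\sqrt{\log n/n}$ with probability at least $1-2/n$.

(ii) Let $(1-\eps)n$ points be drawn independently from $\sum_kw_kF_k/(1-\eps)$, and let $Q$ be the empirical law of the other $\eps n$ points. Each of the bounds $\xi\le C\sqrt{(p+t)/n}$, for the Euclidean norm, and $\xi^*\le C\sqrt{(Kp\log K+t)/n}$ holds with probability at least $1-e^{-t}$.
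\end{lemma}

\begin{proof}
(i) Given $\x_i$, its distances to the other points are independent and identically distributed. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Mas}, their empirical distribution function is uniformly within $\sqrt{\log n/(n-1)}$ of the true one, except with probability $2/n^2$. Including $\x_i$ changes it by at most $1/n$. Since $g_{\bc,r}=2I_{B(\bc,r)}-I_{B(\bc,6r)}$, a union bound over $i$ gives the result.

(ii) The outliers cancel in $P_n-P$. For $N$ independent points and a class of sets of VC dimension $V$, the uniform deviation is at most $C\sqrt{(V+t)/N}$ with probability at least $1-e^{-t}$ \citep[Chapters 2--4]{DevL}. Euclidean balls have $V\le p+2$. Each test is a combination of at most four indicators of intersections of $2K+1$ halfspaces, with coefficients in $[-1,1]$. These sets have $V\le CKp\log K$ \citep{BEHW}.
\end{proof}

\subsection*{Proof of the main results}

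\begin{proof}[Proof of Theorem \ref{main}]
The outliers can do harm by filling a false window or by filling a true moat. We show that the same outliers cannot do both.

\begin{enumerate}
\item \textbf{The selected level.} Call a candidate false if its territory contains no $\m_k$. If some false candidate has a positive score, let $t_0$ be the largest such score and $W_0=B(\bc_0,r_0)$ a window that attains it. Otherwise put $t_0=0$ and $W_0=\emptyset$. By (\ref{spurious}),
\begin{equation}\label{t0}
t_0\le\eps Q(W_0)+\xi .
\end{equation}
At a level $t\ge t_0$, every kept territory contains some $\m_k$. These territories are disjoint, so the level passes. Hence $\hat t\le t_0$.

\item \textbf{A moat that avoids $W_0$.} Fix $k$ and an observation $\bc\in C_k$. We claim that the moat of $(\bc,r)$ misses $W_0$ for $r=2r_k$ or for $r=20r_k$. If $W_0$ misses $B(\bc,12r_k)$, the first value works. Otherwise put $\delta=\|\bc_0-\m_k\|$. Then $\delta-r_0\le13r_k$, and $\delta>6r_0$ because the candidate is false. So
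\[
\delta+r_0\le\tfrac75(\delta-r_0)<19r_k .
\]
Thus $W_0\subseteq B(\bc,20r_k)$, and the second value works.

\item \textbf{Its score.} For this $r$ the window contains $C_k$. The territory lies in $B(\m_k,121r_k)$, so it misses the other cores. The moat has $Q$-probability at most $1-Q(W_0)$. By A3 and (\ref{t0}),
\[
P_ng_{\bc,r}\ge w_k-2\theta-\eps(1-Q(W_0))-\xi>\eps Q(W_0)+\xi\ge\hat t .
\]
Replace $r$ by the largest distance $\|\x_l-\bc\|$ that does not exceed it. The window keeps all its observations and the territory gains none. We obtain a candidate with center $\bc$, radius at most $20r_k$ and score greater than $\hat t$.

\item \textbf{The centers.} At level $\hat t$, either this candidate is kept, or its territory meets that of a kept candidate of no larger radius. In both cases a kept center $\hm_k$ lies within $240r_k$ of $\bc$, hence within $241r_k$ of $\m_k$. By A2 these $K$ centers are distinct. There are no others, because $\hat t$ passes. Finally, for $\x\in C_k$ and $j\ne k$,
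\[
\|\x-\hm_j\|\ge250(r_j+r_k)-r_k-241r_j>242r_k\ge\|\x-\hm_k\| .
\]
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{affine}]
All tests satisfy $|g|\le1$, so Lemma \ref{valid} gives $U(\{\m_1,\dots,\m_K\})\le\eps+\xi^*$. By (\ref{improved}),
\begin{equation}\label{all}
Pg\le\eps+2\xi^*+\eta\quad\text{for every test $g$ for }\widehat\A .
\end{equation}
Put $\|\y\|_k=\max_{j\ne k}|\bu_{jk}'\y|$, $\rho=4m+2$ and $T_k=\{\x:\|\x-\m_k\|_k\le\rho\}$, so that $C_k\subseteq T_k$. By B2, for $j\ne k$,
\begin{equation}\label{apart}
\x\in T_j,\ \y\in T_k\quad\Longrightarrow\quad\|\x-\y\|_k\ge55m-2\rho>6(\rho+1).
\end{equation}
In particular the $T_k$ are disjoint.

\begin{enumerate}
\item \textbf{Labeling.} If $\widehat\A$ missed $T_k$, then $g=I_{C_k}-m^{-1}I_{T_k\setminus C_k}$ would be a test for $\widehat\A$. The set $T_k\setminus C_k$ meets no core, so $Pg\ge w_k-2\theta-\eps/m$. This contradicts (\ref{all}) and B3. Hence each $T_k$ contains exactly one center, which we call $\hm_k$.

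\item \textbf{Proof of (\ref{bias}).} Change the sign of $\bv$ if needed, so that $\bv'(\m_k-\hm_k)=b$. Take $\bc=\hm_k$,
\[
W=\{\|\x-\hm_k\|_k\le\rho+1\},\qquad T=\{\|\x-\hm_k\|_k\le6(\rho+1)\}.
\]
Then $W\supseteq C_k$. By (\ref{apart}), $T$ contains no other center and meets no other core. So $g=\mathrm{sign}(\bv'(\x-\hm_k))I_W-I_{T\setminus W}$ is a test for $\widehat\A$, and
\[
Pg\ge w_k\int\mathrm{sign}(\bv'(\x-\hm_k))\,dF_k-2\theta-\eps .
\]
By symmetry the integral equals $F_k(|\bv'(\x-\m_k)|<b)$. Now (\ref{all}) gives (\ref{bias}).

\item \textbf{The bound $b\le\rho q$.} Add the vector $\bv/q$ to the $K-1$ vectors used in Step 1. This gives
\[
W=C_k\cap\{|\bv'(\x-\m_k)|\le q\},\qquad T=T_k\cap\{|\bv'(\x-\m_k)|\le\rho q\}.
\]
With $\tau=F_k(|\bv'(\x-\m_k)|>q)$, the function $g=I_W-m^{-1}I_{T\setminus W}$ satisfies
\[
Pg\ge w_k-2\theta-(1+1/m)w_k\tau-\eps/m .
\]
By (\ref{quant}) this exceeds the bound in (\ref{all}). So $g$ is not a test for $\widehat\A$, and $T$ contains a center. That center can only be $\hm_k$.
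\end{enumerate}
\end{proof}

\begin{proof}[Proof of Theorem \ref{efficient}]
Let $\widetilde P$ be the true mixture with its means moved to the points of $\widetilde\A$. By Lemma \ref{valid}, $\widetilde Pg\le0$ for every test for $\widetilde\A$. The $L_1$ distance between the densities of $P$ and $\widetilde P$ is bounded by a constant times the error of the pilot. By Lemma \ref{sampling}(ii),
\[
U(\widetilde\A)\le\xi^*+\|P-\widetilde P\|_1=O_P(n^{-1/2}).
\]
Since $U\ge0$ and $\sqrt n\,\eta_n\to\infty$, the pilot satisfies (\ref{improved}) with probability tending to one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{highdim}]
We use the list-decoding algorithm of \citet[Theorem 1]{DKKLT}, with the probability bound of \citet[Proposition 1.1]{CSV}. Given $n$ points, $a\in[1/n,1/2)$ and $\sigma>0$, it returns $O(1/a)$ vectors in polynomial time. Suppose that $an\ge C(p+\log n)$, and that at least $an$ of the points are independent draws from a law with mean $\m$ and covariance at most $\sigma^2I$. Then, with probability at least $1-1/n$, one of the vectors is within $C\sigma/\sqrt a$ of $\m$. Running it over a grid of scales is as in \citet{DKLP}, and using its output to reduce the dimension goes back to \citet{DKS}.

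Run it on the first $n$ observations for every $a\in\{1/4,1/8,\dots\}$ with $a\ge1/n$, and every positive $\sigma=2^i\|\x_l-\x_{l'}\|$ with $|i|\le1+\log_2n$. Discard any run that exceeds the bounds on time or list size. Let $\mathcal L$ be the union of the lists. It has $O(n^4)$ elements.

Our assumptions make $nw_*$ a large multiple of $p+\log n$. For each $k$, the following events therefore hold except with probability $O(1/n)$.
\begin{itemize}
\item At least $nw_k/2$ of these observations come from $F_k$.
\item The distance between the first two of them lies in $[\sigma_k/n,n\sigma_k]$. The lower bound follows from the density bound in (c), along a leading eigenvector. The upper bound follows from Markov's inequality and $p\le n$.
\item The grid then contains a pair with $w_k/4<a\le w_k/2$ and $\sigma_k\le\sigma\le2\sigma_k$, and that run returns a vector $\mathbf a_k$ with $\|\mathbf a_k-\m_k\|\le e_k=O(\sigma_kw_*^{-1/2})$.
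\end{itemize}

Define the seminorm
\[
\|\y\|_{\mathcal L}=\max\big\{|(\mathbf a-\mathbf b)'\y|/\|\mathbf a-\mathbf b\|:\ \mathbf a,\mathbf b\in\mathcal L,\ \mathbf a\ne\mathbf b\big\}.
\]
It is at most the Euclidean norm, with equality at $\mathbf a_j-\mathbf a_k$. Hence
\[
\|\m_j-\m_k\|_{\mathcal L}\ge\|\m_j-\m_k\|-2(e_j+e_k).
\]
By the tail bound in (c) and a union bound over $O(n^8)$ directions, there are radii $r_k=O(\sigma_k\log n)$ with $F_k(\|\x-\m_k\|_{\mathcal L}>r_k)\le n^{-2}$.

Run K-Moat in this seminorm on the other $n$ observations, which are independent of $\mathcal L$. A1 holds by Lemma \ref{examples}. If $C$ is large, the separation in A2 holds, and each core contains an observation except with probability $e^{-nw_*/2}\le1/n$. Since $\theta\le n^{-2}$, Lemma \ref{sampling}(i) gives A3. By Theorem \ref{main}, the partition by nearest center in $\|\cdot\|_{\mathcal L}$ puts each core in its own cell.
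\end{proof}

\begin{proof}[Proof of Corollary \ref{normal}]
Take $m=\lceil2/\delta\rceil\le3/\delta$, so that $(1+1/m)\eps\le(1-\delta/2)w_*$. Scale the separating vectors so that $\bu_{jk}'(\m_j-\m_k)=55m$. Then $\bu_{jk}'\x$ has standard deviation at most $165/(\delta\Delta)$ under $F_j$ and $F_k$, and so $\theta\le Ke^{-c\delta^2\Delta^2}$. By Lemma \ref{sampling}(ii), with probability at least $1-e^{-t}$ we have $\zeta\le CR\le\delta w_*/4$, if $c$ is small. Thus Theorem \ref{affine} applies.

Let $b=\|\Sigma_k^{-1/2}(\hm_k-\m_k)\|$, and choose $\bv$ with $\bv'\Sigma_k\bv=1$ and $\bv'(\hm_k-\m_k)=b$. Condition (\ref{quant}) holds for $q=\sqrt{2\log(9/\delta)}$, so $b\le b_0=(4m+2)q$. By (\ref{bias}), $G(b)\le(2\eps+\zeta)/w_k$. Concavity of $G$ gives $b\le b_0G(b)/G(b_0)$, which proves the result.
\end{proof}

\end{document}
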